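# A SHORT PROOF OF PENG'S THEOREM ON AN UNCONSTRAINED METHOD FOR VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng reformulated the Karush–Kuhn–Tucker system of a variational inequality as the unconstrained minimization of a merit function. For twice continuously differentiable data, he showed that a solution with its multipliers is a global minimizer with positive definite Hessian, provided that strict complementarity, linear independence of the active gradients and a second-order condition hold. We give a shorter proof. One difference-of-squares identity replaces all calculation of the Hessian and of the derivatives of the complementarity function.

## 1. Introduction

Variational inequalities are a common framework for equilibrium and constrained optimization problems; see the survey [4]. Given $F:R^n\to R^n$, the problem $VI(X,F)$ asks for a point $x^*\in X$ with

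$$F(x^*)^T(x-x^*)\ge 0,\qquad \forall\, x\in X. \tag{1.1}$$

We consider sets of the form

$$X=\{x\in R^n:\ g_i(x)\le 0,\ i=1,\dots,m;\ \ h_j(x)=0,\ j=1,\dots,p\}. \tag{1.2}$$

Peng [6] attached a merit function $\psi$ to the Karush–Kuhn–Tucker (KKT) system of this problem. His main result, Theorem 3.3 of [6], says that the Hessian of $\psi$ is positive definite at a KKT point satisfying the regularity assumptions recalled in Section 2. His proof quotes the second derivatives of a complementarity function from [5], assembles the Hessian, factors it through a matrix of twelve blocks, and finds the kernel of that matrix.

The shortest earlier route known to us uses the Fischer–Burmeister function [3], whose application to these KKT systems is studied in [1]. One writes $\psi$ as the squared norm of a Fischer–Burmeister residual, differentiates that residual for active and for inactive constraints, expresses the Hessian through the resulting Jacobian, and finds the kernel of the Jacobian.

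The purpose of this note is to remove the calculations that precede the kernel argument in both proofs. We observe that $\psi$ locally dominates a constant multiple of the squared residual of the ordinary KKT equations, in which complementarity is written as $\lambda_i g_i(x)=0$. A direction without positive curvature must therefore solve the linearization of those equations. The few lines showing that such a direction is zero are classical, and we claim no novelty for them: see Fiacco and McCormick [2], Tobin [7] for variational inequalities, and the end of the proof in [6].

Section 2 gives the identity and the assumptions. Section 3 proves the theorem, using only elementary calculus, and then discusses its hypotheses.

## 2. Preliminaries

The complementarity function of [6] is

$$\phi(a,b)=(r-a)(r-b),\qquad r=\sqrt{a^2+b^2}. \tag{2.1}$$

It is smooth away from the origin. It is nonnegative because $r\ge\max(a,b)$. It vanishes when $a,b\ge0$ and $ab=0$, because then $r=\max(a,b)$. Since $r^2-a^2=b^2$ and $r^2-b^2=a^2$, we have for all $a,b$

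$$(ab)^2=(r+a)(r+b)\,\phi(a,b). \tag{2.2}$$

Two earlier ideas are related to (2.2). The rationalization $r-a-b=-2ab/(r+a+b)$, for $a+b>0$, is a known way to evaluate the Fischer–Burmeister function stably; as we recall, the PETSc/TAO library attributes it to R. Vanderbei. Studying one complementarity residual by comparison with another is also standard: Tseng [8] compares $r-a-b$ with $\min(a,b)$. We compare with $ab$ because the product is smooth.

For $y=(x,\lambda,\mu)\in R^{n+m+p}$, put

$$L(y)=F(x)+\sum_{i=1}^m\lambda_i\nabla g_i(x)+\sum_{j=1}^p\mu_j\nabla h_j(x),\qquad H_1(y)=\begin{pmatrix}L(y)\\ h(x)\end{pmatrix}. \tag{2.3}$$

Fix $y^*=(x^*,\lambda^*,\mu^*)$. Let $I_1=\{i:\lambda_i^*>0\}$, and let

$$M=F'(x^*)+\sum_{i=1}^m\lambda_i^*\nabla^2g_i(x^*)+\sum_{j=1}^p\mu_j^*\nabla^2h_j(x^*)$$

be the Jacobian of $L$ with respect to $x$ at $y^*$. It need not be symmetric. From now on $\nabla g_i$ and $\nabla h_j$ are evaluated at $x^*$.

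**Assumptions.**

(i) *$F$ is continuously differentiable, and $g,h$ are twice continuously differentiable.*

(ii) *$H_1(y^*)=0$, and $\lambda_i^*\ge0$, $g_i(x^*)\le0$, $\lambda_i^*g_i(x^*)=0$ for all $i$. The vectors $\nabla g_i$ $(i\in I_1)$ and $\nabla h_j$ $(j=1,\dots,p)$ are linearly independent.*

(iii) *$z^TMz>0$ for every $z\ne0$ orthogonal to all the vectors listed in* (ii).

(iv) *$\lambda_i^*-g_i(x^*)>0$ for all $i$ (strict complementarity).*

The hypotheses of Theorem 3.3 in [6] imply these. The second-order condition there also mentions indices with $\lambda_i^*=g_i(x^*)=0$, but (iv) excludes such indices. It is further assumed in [6] that $F$ is twice continuously differentiable and that $x^*$ solves (1.1). Beyond the feasibility recorded in (ii), we need neither.

## 3. The Unconstrained Problem for VI

Peng's merit function is

$$\psi(y)=\|H_1(y)\|^2+\sum_{i=1}^m\phi(\lambda_i,-g_i(x)). \tag{3.1}$$

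**Theorem 3.1** (Peng [6]). *Let assumptions* (i)–(iv) *hold. Then $y^*$ is a global minimizer of $\psi$, $\nabla\psi(y^*)=0$, and the Hessian $\nabla^2\psi(y^*)$ exists and is positive definite.*

*Proof.* Every term of (3.1) is nonnegative and vanishes at $y^*$, so $y^*$ is a global minimizer. By (iv), no pair $(\lambda_i^*,-g_i(x^*))$ is the origin, so the $\phi$-terms are $C^2$ near $y^*$. The term $\|H_1\|^2$ has gradient $2H_1'(y)^TH_1(y)$. This gradient is differentiable at $y^*$, since $H_1'$ is continuous while $H_1$ is differentiable and vanishes there. Hence $\nabla^2\psi(y^*)$ exists, and $\nabla\psi(y^*)=0$ by minimality.

Suppose that $d=(u,v,w)\in R^{n+m+p}$ satisfies $d^T\nabla^2\psi(y^*)d\le0$. We show that $d=0$. By Taylor's formula and $\psi\ge0$, we have $\psi(y^*+td)=o(t^2)$ as $t\to0$. Each term of (3.1) is then $o(t^2)$ along this line. As the factor $(r+a)(r+b)$ in (2.2) stays bounded, it follows that

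$$H_1(y^*+td)=o(t),\qquad (\lambda_i^*+tv_i)\,g_i(x^*+tu)=o(t).$$

So these functions of $t$ have derivative zero at $t=0$, that is,

$$Mu+\sum_{i}v_i\nabla g_i+\sum_j w_j\nabla h_j=0, \tag{3.2}$$

$$u^T\nabla h_j=0,\qquad \lambda_i^*\,u^T\nabla g_i+v_i\,g_i(x^*)=0\qquad\text{for all } i,j. \tag{3.3}$$

By (ii) and (iv), exactly one of $\lambda_i^*$ and $g_i(x^*)$ is nonzero. Thus (3.3) gives $u^T\nabla g_i=0$ for $i\in I_1$, and $v_i=0$ for $i\notin I_1$. Multiplying (3.2) by $u^T$ leaves $u^TMu=0$, so $u=0$ by (iii). Now (3.2) is a linear relation among the independent vectors in (ii), so $v=0$ and $w=0$. $\square$

We close with three comments, none of which is needed for the proof.

First, the linear algebra in the last paragraph is part of the statement itself. If $m=0$, $F(x)=Mx$ and $h(x)=Bx$, then $\psi(y)=\|Mx+B^T\mu\|^2+\|Bx\|^2$. The theorem then says exactly that (3.2)–(3.3) have only the zero solution.

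Second, assumption (iv) cannot be dropped. Suppose that (i) and (ii) hold and $\lambda_k^*=g_k(x^*)=0$. If we change only $\lambda_k$, to the value $t$, then $\psi$ becomes

$$t^2\|\nabla g_k\|^2+\phi(t,0)=t^2\|\nabla g_k\|^2+2\min(t,0)^2,$$

which has no second derivative at $t=0$.

Third, the theorem concerns the Hessian at $y^*$ only. The proof in [6] also states that $\psi$ is twice differentiable in a neighborhood of $y^*$, and this can fail for $C^2$ data. Take $n=m=1$, $p=0$, $F(x)=x$, $g(x)=x-1+|x|^3/3$ and $y^*=(0,0)$. Assumptions (i)–(iv) hold, and $L=x+\lambda+\lambda x|x|$. Near $y^*$, the function $\psi$ is $2\lambda^2x|x|$ plus a $C^2$ function, so it is not twice differentiable at $(0,\lambda)$ for small $\lambda\ne0$.

If, in addition to (i)–(iv), $F$ is $C^2$ and $g,h$ are $C^3$, then $\psi$ is $C^2$ near $y^*$. By Theorem 3.1 and continuity, its Hessian is then positive definite on a neighborhood of $y^*$. This covers the trust region subproblems of [6], whose data are polynomial, at any KKT point satisfying (ii)–(iv).
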